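# Making Nonlinear Systems in Normal Form Negative Imaginary Despite Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one state feedback controller makes all plants near a given plant nonlinear negative imaginary (NI), with radially unbounded storage functions. The plant has a global normal form of relative degree at most two and input-to-state stable internal dynamics, and none of its linearizations at equilibria has a zero at $s=0$. The model errors are $C^1$-small and preserve the normal form and the equilibrium at the origin. The controllers are finite-dimensional, of class $C^1$, and have an invertible gain on the new input.

In this setting, errors in the drift can be tolerated if and only if, for every constant output, the internal dynamics have a globally asymptotically and locally exponentially stable equilibrium. Input-to-state stability does not imply this. Errors in the input matrix can be tolerated as well if and only if, in addition, the plant has one input or all its relative degrees equal one. The least controller order is zero for one input. For $p\ge2$ inputs it is $p$, and $p$ integrators are unavoidable.

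**Keywords:** nonlinear negative imaginary systems, state feedback, model errors, integral action, robust control.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1] was developed for the robust control of flexible structures with colocated force actuators and position sensors. Its nonlinear version [2] calls a system NI if it is dissipative with respect to the supply rate $u^T\dot y$. The property is valuable because it gives stability against NI uncertainties however lightly they are damped. For linear systems, converse theorems [3] show that such robustness also requires the NI property. Being nearly NI is therefore not enough.

Following the theory of feedback passivation [4], Shi, Petersen and Vladimirov studied when state feedback can make a system NI. The linear case is characterized in [5]. In [6], every nonlinear system with a normal form of relative degree at most two is made NI or output strictly NI (OSNI), and is stabilized if its internal dynamics are input-to-state stable (ISS). In [7], positive definite storage functions are obtained for internal dynamics that are linear in the internal state.

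These laws cancel the plant dynamics exactly. In passivation, cancellation can be replaced by static feedback that dominates the model errors [8]. For NI systems, an error that acts as a gradient feedback from the output is harmless as long as the storage function stays positive definite [9]. Other errors are not harmless. Section VI gives a plant for which an arbitrarily small error destroys the robust stability provided by the law of [6].

This paper asks whether a system can be made NI *without an exact model*. We consider regular finite-dimensional controllers, radially unbounded storage functions, and errors that preserve the normal form. We assume the ISS hypothesis of [6] and a nonlinear version of the hypothesis of [5], [7] that there is no zero at $s=0$. Theorem 5 then gives necessary and sufficient conditions and the least controller order. There are exactly three obstructions.

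1. With $p\ge2$ inputs, the controller must contain $p$ integrators, although no tracking or disturbance rejection is requested.
2. The internal dynamics must converge to an exponentially stable equilibrium for every constant output.
3. With $p\ge2$ inputs and an output of relative degree two, general errors in the input matrix cannot be tolerated.

When these obstructions are respected, the closed loop can be made exactly and globally OSNI for all nearby plants.

Several ideas come from other work. The first obstruction resembles the internal model principle [10] and rests on classical facts about positive real matrices. The second is related to the nonexistence of robust finite-dimensional nonlinear regulators [11], [12]. The new step is that the NI inequality itself forces exact regulation along periodic motions. The passage from the robust absence of periodic orbits to global stability, by the closing lemma, follows Li and Muldowney [13]. Our controller has the structure of a disturbance observer [14] and of natural admittance control [15].

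Section II formulates the problem. Section III proves the obstructions. Section IV constructs the controllers and gives the characterization. Section V treats a plant that has both model errors and a nonlinear NI uncertainty. Section VI contains examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm. Smooth means $C^\infty$. A variable used as a subscript denotes a Jacobian, so $V_z$ is a row vector. Periodic orbits are nonconstant. A periodic orbit is hyperbolic if none of its nontrivial Floquet multipliers has modulus one.

## II. PRELIMINARIES

Consider the normal form used in [6],

$$
\Sigma:\quad \dot z=f(x),\qquad \dot\xi_2=\xi_3,\qquad \dot\zeta=a(x)+A(x)u, \tag{1}
$$

where

$$
y=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix},\qquad \zeta=\begin{bmatrix}\xi_1\\ \xi_3\end{bmatrix},\qquad \xi=(y,\xi_3),\qquad x=(z,\xi)\in\mathbb R^n.
$$

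Here $z\in\mathbb R^m$, $\xi_1\in\mathbb R^{p_1}$, $\xi_2,\xi_3\in\mathbb R^{p_2}$ and $p=p_1+p_2\geq 1$. The functions $f,a,A$ are smooth, $f(0)=0$, $a(0)=0$, and $A(x)$ is nonsingular for all $x$. Terms involving a variable of dimension zero are omitted.

Write $f_0(z,y)=f(z,y,0)$. If the output is held at a constant $\bar y$, then $z$ obeys the *constant-output dynamics*

$$
\dot z=f_0(z,\bar y). \tag{2}
$$

**Definition 1 (Nonlinear NI and OSNI Systems)** [2], [6]. A system with input $v$ and output $y$ is NI if it has a positive semidefinite $C^1$ storage function $V$ such that $\dot V\le v^T\dot y$ along all trajectories. It is OSNI if $\dot V\le v^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$.

**Definition 2 (Regular Controllers).** A regular controller of order $\nu\ge0$, with new input $v\in\mathbb R^p$, has the form

$$
\dot\eta=q(x,\eta,v),\qquad u=\alpha(x,\eta)+\beta(x,\eta)v,\qquad \eta\in\mathbb R^\nu, \tag{3}
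$$

where $q,\alpha,\beta$ are $C^1$, $q$ and $\alpha$ vanish at the origin, and $\beta$ is everywhere nonsingular.

**Definition 3 (Perturbations).** Let $\delta:\mathbb R^n\to(0,\infty)$ be continuous. A function $\tilde g$ is *within $\delta$* of $g$ if $\tilde g-g$ and its first derivative have norm at most $\delta(x)$ at every $x$. A *$\delta$-perturbation* of $\Sigma$ is a system $\tilde\Sigma=(\tilde f,\tilde a,\tilde A)$ of the form (1), with the same standing properties, whose three functions are each within $\delta$ of those of $\Sigma$. It is a *drift perturbation* if $\tilde A=A$.

**Definition 4 (Robustly NI).** A regular controller makes $\Sigma$ robustly NI *against drift errors* if there is a $\delta$ such that its closed loop with every drift $\delta$-perturbation is NI from $v$ to $y$, with a radially unbounded storage function. The storage function may depend on the perturbation. If this holds for every $\delta$-perturbation, we say *against all model errors*.

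**Definition 5 (Set-Point Minimum Phase).** The system $\Sigma$ is set-point minimum phase if, for every $\bar y\in\mathbb R^p$, (2) has a globally asymptotically stable equilibrium $\pi(\bar y)$ at which $\partial f_0/\partial z$ is Hurwitz.

The following assumptions are used only to prove that this property is necessary.

**Assumption 1.** The internal dynamics $\dot z=f(z,\xi)$ are ISS with respect to $\xi$.

By [16], Assumption 1 provides a smooth, positive definite, radially unbounded function $U(z)$ and a class $\mathcal K$ function $\gamma$ such that

$$
U_zf(z,\xi)<0\quad\text{whenever } z\ne0 \text{ and } \|z\|\ge\gamma(\|\xi\|). \tag{4}
$$

**Assumption 2.** The matrix $\partial f_0/\partial z$ is nonsingular wherever $f_0=0$.

Assumption 2 says that no linearization of (1) at an equilibrium under constant input has a zero at $s=0$.

We also use two classical results.

*Positive real matrices* [17]. If a linear system satisfies $\int_0^T(\text{input})^T(\text{output})\,dt\ge0$ from rest for all inputs and all $T$, then its transfer matrix is positive real (PR). The inverse of an invertible PR matrix is PR. A real-rational PR matrix has at most simple poles at $0$ and $\infty$, with symmetric residues.

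*The closing lemma* [18]. Let $z^\circ$ be a recurrent point, other than an equilibrium, of a $C^1$ vector field on a compact manifold. Then arbitrarily $C^1$-close to this field there is one with a periodic orbit through $z^\circ$.

## III. OBSTRUCTIONS TO MAKING A SYSTEM ROBUSTLY NI

Two obstructions are visible in the linearization at the origin. Write the linearized controller as $u=C_1(s)v+C_2(s)x$. Both matrices are proper, and $C_1(\infty)=\beta(0,0)$ is nonsingular. In the linearization of $\tilde\Sigma$ we have $x=\Pi(s)y$, where $\Pi$ depends only on $\tilde f$ and is $O(s)$ as $s\to\infty$. Hence $v=Z(s)y$, where

$$
Z=C_1^{-1}\left[\tilde A(0)^{-1}\big(\operatorname{diag}(sI_{p_1},s^2I_{p_2})-\tilde a_x(0)\Pi\big)-C_2\Pi\right]. \tag{5}
$$

**Lemma 1.** If the closed loop of $\tilde\Sigma$ and (3) is NI, then $Z$ has no pole at $0$, and the matrices $Z(0)$ and $\lim_{s\to\infty}Z(s)/s^2$ are symmetric.

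*Proof.* Since $V\ge0=V(0)$, trajectories from the origin satisfy $\int_0^Tv^T\dot y\,dt\ge0$. Replace $v$ by $\epsilon v$, divide by $\epsilon^2$ and let $\epsilon\to0$. The linearization then satisfies the same inequality. Its transfer matrix from $v$ to $\dot y$ is $sZ(s)^{-1}$, which is therefore PR. Thus $Z(s)/s$ is PR, and the claims follow from its behaviour at $0$ and $\infty$. ∎

**Theorem 1.** Let $p\ge2$.

(i) If (3) makes $\Sigma$ robustly NI against drift errors, then $C_1(s)^{-1}$ vanishes at $s=0$, and $0$ is an eigenvalue of $q_\eta(0,0,0)$ of algebraic multiplicity at least $p$. In particular, $\nu\ge p$.

(ii) If $p_2\ge1$, then no regular controller makes $\Sigma$ robustly NI against all model errors.

*Proof.* Let $\vartheta(x)$ be smooth, compactly supported and equal to one near the origin.

(i) Take $\tilde f=f$, $\tilde A=A$ and $\tilde a=a+\vartheta\Delta y$, where $\Delta\in\mathbb R^{p\times p}$ is small. By (5), this changes $Z$ by $-C_1^{-1}A(0)^{-1}\Delta$. Apply Lemma 1 to the nominal and perturbed plants. It follows that $C_1^{-1}A(0)^{-1}$ has a finite value $X$ at $s=0$, and that $X\Delta$ is symmetric for all small $\Delta$, hence for all $\Delta$.

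If $Xb\ne0$ for some vector $b$, choose $c$ linearly independent of $Xb$. Then $Xbc^T$ is not symmetric. Hence $X=0$, and $\det C_1$ has a pole of order at least $p$ at $0$. By the Schur complement formula, $\det(sI-q_\eta(0,0,0))\det C_1(s)$ is a polynomial. This proves (i).

(ii) Take $\tilde A=A+\vartheta\Delta$. By (5),

$$
\lim_{s\to\infty}Z(s)/s^2=Y\operatorname{diag}(0,I_{p_2}),\qquad Y=\beta(0,0)^{-1}\tilde A(0)^{-1}.
$$

Under a robust controller, this matrix would be symmetric for all $Y$ in an open set, and hence for all $Y$. This fails when the only nonzero entry of $Y$ is in position $(1,p)$. ∎

The remaining obstruction is global, and it also affects single-input systems.

**Lemma 2.** Suppose (3) makes $\Sigma$ robustly NI against drift errors, with the function $\delta$. Let $\tilde f$ be smooth and within $\delta$ of $f$, with $\tilde f(0)=0$. Then $\dot z=\tilde f_0(z,\bar y)$ has no hyperbolic periodic orbit for any $\bar y$.

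*Proof.* Suppose $z^*(t)$ is such a solution, with least period $T$. Put $x^*(t)=(z^*(t),\bar y,0)$ and let $\Gamma$ be its orbit. Note that $0\notin\Gamma$.

Fix $\tilde a$ such that $(\tilde f,\tilde a,A)$ is a $\delta$-perturbation, and let $V$ be a radially unbounded storage function of the closed loop. The plant follows $x^*$ under the input

$$
u^*(t)=-A(x^*(t))^{-1}\tilde a(x^*(t)). \tag{6}
$$

Any plant trajectory $(x,u)$ can be *lifted* locally in time to a closed-loop trajectory, from any initial value of $\eta$, by substituting $v=\beta^{-1}(u-\alpha)$ into (3).

*Step 1: a lift without dissipation.* The set $\mathcal M$ of minimizers of $V$ on $\Gamma\times\mathbb R^\nu$ is nonempty and compact. The lifts of the periodic motion solve an autonomous equation on $\Gamma\times\mathbb R^\nu$. They satisfy $\dot V\le0$, because $\dot y=0$. Thus $\mathcal M$ is forward invariant.

Passing to an $\omega$-limit set gives a lift $(x^*,\eta^*,v^*)$ whose state lies in $\mathcal M$ for all $t\in\mathbb R$. Along it, $V$ is constant, $V_z$ is bounded, and minimality gives

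$$
V_\eta=0,\qquad V_z\dot z^*=0. \tag{7}
$$

*Step 2: $v^*$ is constant.* For $t_0<t_1$, the quantity

$$
\mathcal J=\int_{t_0}^{t_1}v^T\dot y\,dt-\big[V\big]_{t_0}^{t_1}
$$

is nonnegative on every closed-loop trajectory and zero on this lift.

Let $\psi$ be smooth with compact support in $(t_0,t_1)$, and let $b\in\mathbb R^m$. Prescribe

$$
y=\bar y+\epsilon\psi,\qquad z(t_0)=z^*(t_0)+\epsilon b,\qquad \eta(t_0)=\eta^*(t_0).
$$

For small $|\epsilon|$, these data determine $\xi_3$, $z$, $u$ and a lift on $[t_0,t_1]$, all of class $C^1$ in $\epsilon$. Let $z'(t)=\partial z(t)/\partial\epsilon$ at $\epsilon=0$. The derivative of $\mathcal J$ vanishes at $\epsilon=0$. Since $\xi$ is unchanged at the endpoints and $V_\eta=0$, this gives

$$
\int_{t_0}^{t_1}v^{*T}\dot\psi\,dt=\big[V_zz'\big]_{t_0}^{t_1}. \tag{8}
$$

First take $\psi=0$. Then $V_zz'$ is constant in time for every solution $z'$ of the variational equation along $z^*$. By hyperbolicity, these solutions are spanned by $\dot z^*$, solutions that decay as $t\to\infty$, and solutions that decay as $t\to-\infty$. In each case the constant is zero, by (7) and the boundedness of $V_z$. Hence $V_z=0$ along the lift.

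Now (8) gives $\int v^{*T}\dot\psi\,dt=0$ for every $\psi$. Therefore $v^*$ is constant.

*Step 3: counting dimensions.* Choose $N>\nu+p$ distinct times $s_i\in[0,T)$. Given $(\eta^\circ,\bar v)\in\mathbb R^{\nu+p}$, solve $\dot\eta=q(x^*(t),\eta,\bar v)$ with $\eta(0)=\eta^\circ$. If the solution exists on $[0,T]$, let $\Psi(\eta^\circ,\bar v)\in\mathbb R^{Np}$ list the values of $\alpha+\beta\bar v$ at the points $(x^*(s_i),\eta(s_i))$.

The map $\Psi$ is $C^1$ on an open subset of $\mathbb R^{\nu+p}$, so its image has measure zero. It does not depend on $\tilde a$. By Step 2, its image contains $(u^*(s_1),\dots,u^*(s_N))$ for every admissible $\tilde a$.

Adding small bumps to $a$ at the distinct nonzero points $x^*(s_i)$ shows, by (6), that these vectors fill an open set. This is a contradiction. ∎

**Lemma 3.** Suppose a regular controller makes $\Sigma$ robustly NI against drift errors. Fix $\bar y$ and put $F=f_0(\cdot,\bar y)$. Let $b_i$ be $C^1$ vector fields, supported in one compact set and tending to zero in the $C^1$ norm, with $b_i(0)=0$ if $\bar y=0$. Then $F+b_i$ has no periodic orbit for large $i$.

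*Proof.* Choose a smooth compactly supported $\vartheta(\xi)$ with $\vartheta(\bar y,0)=1$, and with $\vartheta(0)=0$ if $\bar y\ne0$. For large $i$, the function $f+\vartheta b_i$ is within $\delta/2$ of $f$.

Suppose that, for such an $i$, $F+b_i$ has an orbit of period $T$. This orbit is a $C^2$ curve, so the nearest-point projection $\operatorname{pr}$ onto it is $C^1$ nearby. Add to $b_i$ the field $\epsilon(z-\operatorname{pr}(z))$, cut off outside a small neighbourhood of the orbit. This preserves the orbit and multiplies its nontrivial Floquet multipliers by $e^{\epsilon T}$. The orbit is therefore hyperbolic for all small $\epsilon\ne0$.

Hyperbolic orbits persist under $C^1$-small changes. We may thus replace the modified $b_i$ by a nearby smooth, compactly supported field $b$, keeping $b(0)=0$ if $\bar y=0$. Both changes can be arbitrarily small, so $\tilde f=f+\vartheta b$ contradicts Lemma 2. ∎

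**Theorem 2.** Suppose Assumptions 1 and 2 hold. If a regular controller makes $\Sigma$ robustly NI against drift errors, then $\Sigma$ is set-point minimum phase.

*Proof.* By Assumption 2, the projection of $\{f_0=0\}$ onto the $y$-space is a local diffeomorphism. By (4), $\|z\|\le\gamma(\|y\|)$ on this set, so the projection is proper. The number of equilibria of (2) is therefore finite and locally constant in $\bar y$. It equals one at $\bar y=0$. Hence (2) always has a unique equilibrium $\pi(\bar y)$, and $\pi$ is smooth.

Fix $\bar y$, and put $F=f_0(\cdot,\bar y)$, $\bar z=\pi(\bar y)$ and $H(\bar y)=F_z(\bar z)$. Suppose $H(\bar y)$ has an eigenvalue on the imaginary axis. This eigenvalue is nonzero by Assumption 2. With $\vartheta$ a bump function equal to one near $0$, define

$$
b_i(z)=\vartheta\big(i(z-\bar z)\big)\big(H(\bar y)(z-\bar z)-F(z)\big),\qquad i=1,2,\dots
$$

Then $b_i(\bar z)=0$ and the $C^1$ norm of $b_i$ is $O(1/i)$. Near $\bar z$, the field $F+b_i$ equals $H(\bar y)(z-\bar z)$ and has periodic orbits. This contradicts Lemma 3.

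The number of eigenvalues of $H(\bar y)$ in the open right half-plane is thus independent of $\bar y$. It is zero at $\bar y=0$, where (4) gives global asymptotic stability. So every $H(\bar y)$ is Hurwitz.

Finally, suppose some solution of (2) does not converge to $\bar z$. Then $\bar y\ne0$. The solution is bounded by (4). Its $\omega$-limit set cannot contain the asymptotically stable point $\bar z$, so it contains no equilibrium. A minimal subset of it provides a recurrent point $z^\circ$ that is not an equilibrium.

Choose $c>U(z^\circ)$ so large that $U_zF<0$ on $\{U=c\}$. Cut $F$ off outside a neighbourhood of $\{U\le c\}$ and regard it as a vector field on a torus. The closing lemma gives perturbations, tending to zero in $C^1$, that create periodic orbits through $z^\circ$. Small perturbations leave $\{U\le c\}$ forward invariant, so these orbits lie in that set. Multiplying the perturbations by a fixed cutoff equal to one on $\{U\le c\}$ contradicts Lemma 3. ∎

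## IV. MAKING A SYSTEM ROBUSTLY NI VIA STATE FEEDBACK

The constructions in this section need only the set-point minimum phase property. We first derive a dissipation inequality for the perturbed internal dynamics. The function $W$ in it depends only on the nominal model, so the controller can use it.

**Lemma 4.** Suppose $\Sigma$ is set-point minimum phase. There exist a smooth function $W(z,y)\ge0$ and continuous functions $\rho(y),\delta_0(x)\in(0,1]$ and $\mu(y),\lambda_0(x)\ge0$ such that every smooth $\tilde f$ within $\delta_0$ of $f$ has the following properties.

(i) For each $y$, $\tilde f_0(\cdot,y)$ has a unique zero $\tilde\pi(y)$. The map $\tilde\pi$ is smooth, $\|\tilde\pi_y\|\le\mu(y)$, and $W$ vanishes near the graph of $\tilde\pi$.

(ii) There is a smooth $S(z,y)\ge0$ that vanishes exactly on this graph and tends to infinity with $\|z\|$, locally uniformly in $y$. Whenever $\dot z=\tilde f(x)$,

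$$
\dot S\le W_y\dot y-\rho^2\big(\|\dot z\|^2+\sigma^2\big)+\tfrac18\|\dot y\|^2+\lambda_0\|\xi_3\|^2, \tag{9}
$$

where $\sigma=\min\{1,\|z-\tilde\pi(y)\|\}$.

*Proof.* If $m=0$, take $W=S=\mu=\lambda_0=0$ and $\rho=\delta_0=1$. Let $m\ge1$. Below, $c$ and $k$ denote positive continuous functions of $y$, and $k(x)$ denotes one of $x$. They do not depend on $\tilde f$ and may change from line to line.

*Step 1: construction of $W$.* The map $\pi$ is smooth, by uniqueness of the equilibrium and the implicit function theorem. Let $G(z,y)=\partial f_0/\partial z$, and let $P_0(y)>0$ solve $P_0G+G^TP_0=-3I$ at $z=\pi(y)$. For a smooth function $r(y)>0$, put

$$
P=P_0/r,\qquad Q(z,y)=(z-\pi(y))^TP(y)(z-\pi(y)).
$$

Choose $r$ so small that $PG+G^TP\le-2I/r$ on $\{Q\le3\}$. Integration along the segment from $\pi(y)$ to $z$ gives $Q_zf_0\le-2\|z-\pi\|^2/r$ on this set.

For fixed $y$, consider the flow of $f_0/(1+\|f_0\|^2)$. It has the same orbits as (2) and speed less than one. Every orbit other than the equilibrium crosses $\{Q=1\}$ exactly once, and transversally. The signed time $\tau(z,y)$ needed to reach $\{Q=1\}$ is therefore smooth for $z\ne\pi(y)$. It is positive exactly when $Q>1$, and

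$$
\tau_zf_0=-(1+\|f_0\|^2).
$$

By the speed bound, $\tau\ge c$ on $\{Q\ge2\}$, and $\tau\to\infty$ as $\|z\|\to\infty$, locally uniformly in $y$.

Let $h(t)=te^{-1/t}$ for $t>0$. Its derivative is positive and increasing. Define $W=h(\tau)$ on $\{Q>1\}$ and $W=0$ elsewhere. This function is smooth.

*Step 2: choice of $\delta_0$.* Write $g=\tilde f_0$. Choose $\delta_0\le1$ so small that

$$
Pg_z+g_z^TP\le-I/r\quad\text{on }\{Q\le3\}, \tag{10}
$$

$$
\tau_zg\le-\tfrac12(1+\|g\|^2)\quad\text{on }\{Q\ge1\}. \tag{11}
$$

This is possible because the sets are closed and both inequalities are strict for $g=f_0$.

By (11), $g$ has no zero in $\{Q\ge1\}$ and points inward on $\{Q=1\}$. It therefore has a zero $\tilde\pi(y)$ in the ellipsoid $\{Q<1\}$. Integrating (10) along segments gives $\|g\|\ge c\|z-\tilde\pi\|$ on $\{Q\le3\}$, so this zero is unique.

On $\{Q\le3\}$, the norms of $g$, $g_z$ and $g_y$ are at most $k$, and (10) gives $\|g_z^{-1}\|\le k$. The implicit function theorem now yields (i).

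*Step 3: construction of $S$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. Consider the truncated Krasovskii function $R=\chi(Q)g^TPg$. It satisfies

$$
R+\|R_z\|+\|R_y\|\le k\|g\|
$$

everywhere, and (10) gives $R_zg\le-\|g\|^2/r$ on $\{Q\le2\}$. By (11), $W_zg\le0$ everywhere, and $W_zg\le-c(1+\|g\|^2)$ on $\{Q\ge2\}$.

Put $S=W+\omega(y)^2R$, with $\omega$ smooth and positive. Treating $\{Q\le2\}$ and $\{Q\ge2\}$ separately, we obtain positive continuous functions $\bar\omega(y)\le1$ and $c_1(y)$, independent of $\tilde f$ and $\omega$, such that $\omega\le\bar\omega$ implies

$$
D:=-S_zg\ge\tfrac12|W_zg|+c_1\omega^2\big(\|g\|^2+\sigma^2\big). \tag{12}
$$

Also, $\|S_y-W_y\|\le k\omega(\omega+\|\omega_y\|)\|g\|$, with $k$ independent of $\omega$. Fix $\omega\le\bar\omega$ such that $k^2(\omega+\|\omega_y\|)^2\le c_1/8$. Such a function is obtained by summing a compactly supported partition of unity with sufficiently small positive coefficients. Then $\|S_y-W_y\|^2\le D/8$, so

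$$
(S_y-W_y)\dot y\le\tfrac14D+\tfrac18\|\dot y\|^2. \tag{13}
$$

On $\{Q>1\}$, (11) gives $\|W_z\|^2\le2h'(\tau)\|\tau_z\|^2|W_zg|$. Together with (12), this shows that $\|S_z\|^2\le k(x)D$ everywhere. The mean value inequality gives $\|\tilde f-g\|\le k(x)\|\xi_3\|$. Hence

$$
S_z(\tilde f-g)\le\tfrac14D+k(x)\|\xi_3\|^2. \tag{14}
$$

From (13) and (14),

$$
\dot S\le W_y\dot y-\tfrac12D+\tfrac18\|\dot y\|^2+k(x)\|\xi_3\|^2 .
$$

Since $\|g\|^2\ge\frac12\|\dot z\|^2-k(x)\|\xi_3\|^2$, (12) yields (9) with $\rho^2=\min\{1,c_1\omega^2/4\}$.

The other properties of $S$ hold because $S\ge W$ everywhere and $S=\omega^2g^TPg$ on $\{Q\le1\}$. ∎

Let $\Phi(y)$ be smooth, positive definite and radially unbounded, with no critical point other than $0$. For a smooth scalar function $\lambda(x)$, define

$$
\phi(x)=\Phi_y^T+W_y^T+\lambda(x)\begin{bmatrix}0\\ \xi_3\end{bmatrix}.
$$

We use the following regular controller of order $p$:

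$$
\dot\eta=v-\phi(x),\qquad u=A(x)^{-1}\big(v-\phi(x)-a(x)+\kappa(\eta-\zeta)\big). \tag{15}
$$

For $W=0$, $\kappa=0$, constant $\lambda$ and $\Phi=V_1(\xi_1)+V_2(\xi_2)$, the formula for $u$ is the law of [6]. We measure the errors in $a$ and $A$ by

$$
M=A\tilde A^{-1},\qquad d=M\tilde a-a.
$$

The bound $L$ on $d$ in the next theorem can be arbitrarily large.

**Theorem 3.** Suppose $\Sigma$ is set-point minimum phase. Let $L>0$, $\kappa\ge8L$ and $\lambda\ge\lambda_0+1+6L^2$. Let $\tilde\Sigma$ be a system of the form (1) such that $\tilde f$ is within $\delta_0$ of $f$ and

$$
\|d_z\|\le L\rho(y),\qquad\|d_y\|\le L,\qquad\|d_{\xi_3}\|\le L. \tag{16}
$$

Suppose either that $\tilde A=A$, or that $p_2=0$ and $\|M-I\|\le1/7$. Then the closed loop of $\tilde\Sigma$ and (15) is OSNI with a positive definite, radially unbounded storage function. It is globally asymptotically stable for $v=0$.

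*Proof.* The closed loop satisfies $M\dot\zeta=v-\phi+d-\kappa(\zeta-\eta)$. Put

$$
d_0=d(z,y,0),\qquad e=d_0-\kappa(\zeta-\eta),\qquad d_1=d-d_0+(I-M)\dot\zeta.
$$

Then

$$
\dot\zeta=v-\phi+e+d_1,\qquad\dot e=\dot d_0-\kappa(e+d_1). \tag{17}
$$

If $\tilde A=A$, then $\|d_1\|\le L\|\xi_3\|$. If $p_2=0$, then $\zeta=y$ and $\|d_1\|\le\|\dot y\|/7$. In both cases, using (16),

$$
6\|d_1\|^2\le6L^2\|\xi_3\|^2+\tfrac18\|\dot y\|^2,\qquad
\frac{4}{\kappa^2}\|\dot d_0\|^2\le\tfrac18\big(\rho^2\|\dot z\|^2+\|\dot y\|^2\big). \tag{18}
$$

Consider

$$
V=\Phi(y)+S(z,y)+\tfrac12\|\xi_3\|^2+\tfrac1\kappa\|e\|^2. \tag{19}
$$

Since $\tilde\pi(0)=0$ and $d(0)=0$, Lemma 4 shows that $V$ is positive definite and radially unbounded in $(x,\eta)$. By (17),

$$
v^T\dot y=\|\dot\xi_1\|^2+\xi_3^T\dot\xi_3+\dot\Phi+W_y\dot y+\lambda\|\xi_3\|^2-(e+d_1)^T\dot y.
$$

Using (9) and $\|\dot y\|^2=\|\dot\xi_1\|^2+\|\xi_3\|^2$, we obtain

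$$
\begin{aligned}
v^T\dot y-\dot V\ge{}&\tfrac78\|\dot y\|^2+6L^2\|\xi_3\|^2+\rho^2\|\dot z\|^2+2\|e\|^2\\
&-e^T\dot y-d_1^T\dot y+2e^Td_1-\tfrac2\kappa e^T\dot d_0.
\end{aligned}
$$

The absolute values of the last four terms are bounded, respectively, by

$$
\|e\|^2+\tfrac14\|\dot y\|^2,\quad 2\|d_1\|^2+\tfrac18\|\dot y\|^2,\quad \tfrac14\|e\|^2+4\|d_1\|^2,\quad \tfrac14\|e\|^2+\tfrac4{\kappa^2}\|\dot d_0\|^2.
$$

With (18), this gives the OSNI inequality

$$
\dot V\le v^T\dot y-\tfrac14\|\dot y\|^2-\tfrac12\|e\|^2-\tfrac78\rho^2\|\dot z\|^2. \tag{20}
$$

Suppose $\dot y$, $e$ and $\dot z$ vanish identically along a trajectory. Then $\xi_3$, $\dot\zeta$ and $d_1$ vanish, and Lemma 4(i) and (17) give

$$
z=\tilde\pi(y),\qquad v=\Phi_y(y)^T. \tag{21}
$$

For $v=0$ this forces $y=0$, and hence $V=0$. LaSalle's invariance principle completes the proof. ∎

With one input, the steady-state error is always the gradient of a function of $y$. It can be absorbed in the storage function, and no integrator is needed.

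**Theorem 4.** Suppose $p=1$ and $\Sigma$ is set-point minimum phase. Let $\lambda\ge\lambda_0+3+\|f\|+|\xi_3|$ and apply

$$
u=A(x)^{-1}\big(v-\phi(x)-y-a(x)\big). \tag{22}
$$

Then the conclusions of Theorem 3 hold for every $\tilde\Sigma$ of the form (1) such that $\tilde f$ is within $\delta_0$ of $f$ and

$$
|M-1|\le\tfrac17,\qquad\|M_x\|\le1,\qquad|d|+\|d_x\|\le\frac{\rho(y)}{2(1+\mu(y))}. \tag{23}
$$

*Proof.* The closed loop satisfies $M\dot\zeta=v-\phi-y+d$. Let $\bar d(y)=d(\tilde\pi(y),y,0)$. By (23) and Lemma 4(i),

$$
|\bar d(y)|\le\tfrac12|y|,\qquad|d-\bar d|\le\rho\sigma+|\xi_3|.
$$

Put $K=\int_0^{\xi_3}sM(z,y,s)\,ds$ if $p_2=1$, and $K=0$ otherwise. The function

$$
V=\Phi+\int_0^y\big(s-\bar d(s)\big)\,ds+S+K
$$

is positive definite and radially unbounded. We have

$$
v\dot y-\dot V=M\dot\zeta\dot y-\dot K+W_y\dot y-\dot S+\lambda\xi_3^2-(d-\bar d)\dot y.
$$

Since $|(d-\bar d)\dot y|\le\rho^2\sigma^2+\frac14\dot y^2+\xi_3^2$, inequality (9) gives

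$$
v\dot y-\dot V\ge M\dot\zeta\dot y-\dot K+(\lambda-\lambda_0-1)\xi_3^2-\tfrac38\dot y^2+\rho^2\|\dot z\|^2.
$$

If $p_2=0$, then $M\dot\zeta\dot y-\dot K\ge\frac67\dot y^2$. If $p_2=1$, then $\dot y=\xi_3$ and

$$
M\dot\zeta\dot y-\dot K=-K_z\dot z-K_y\dot y\ge-\tfrac12\xi_3^2\big(\|f\|+1+|\xi_3|\big).
$$

In both cases, $\dot V\le v\dot y-\frac14\dot y^2-\rho^2\|\dot z\|^2$.

If $v$, $\dot y$ and $\dot z$ vanish identically, then $z=\tilde\pi(y)$ and $\Phi_y+y-\bar d(y)=0$. Both $\Phi_y$ and $y-\bar d(y)$ have the sign of $y$, so $y=0$ and $x=0$. LaSalle's invariance principle applies again. ∎

We can now state the main result.

**Theorem 5.** Suppose the system (1) satisfies Assumptions 1 and 2.

(i) A regular controller can make $\Sigma$ robustly NI against drift errors if and only if $\Sigma$ is set-point minimum phase.

(ii) A regular controller can make $\Sigma$ robustly NI against all model errors if and only if $\Sigma$ is set-point minimum phase and either $p=1$ or $p_2=0$.

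(iii) When either problem is solvable, the least order of a regular controller that solves it is $0$ if $p=1$, and $p$ if $p\ge2$. A controller of this order can be chosen so that the closed loops with all sufficiently small perturbations of the relevant kind are OSNI, have positive definite storage functions, and are globally asymptotically stable for $v=0$.

*Proof.* Necessity and the lower bound on the order follow from Theorems 1 and 2.

For sufficiency, note that $d$, $M$ and their first derivatives are continuous functions of $x$ and of the values and first derivatives of $\tilde a,\tilde A$ at $x$. For $\tilde\Sigma=\Sigma$ we have $d=0$ and $M=I$, so the bounds on $d$ and $M$ in Theorems 3 and 4 hold strictly. They therefore hold for all $\delta$-perturbations if $\delta\le\delta_0$ is small enough. Use Theorem 4 if $p=1$ and Theorem 3 if $p\ge2$. ∎

**Remark 1.** The necessity proofs use only compactly supported perturbations of arbitrarily small $C^1$ norm. Radial unboundedness of the storage function enters them only in Step 1 of Lemma 2. In particular, Theorem 1 also holds for storage functions that are merely positive semidefinite.

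## V. STABILIZATION UNDER MODEL ERRORS AND NONLINEAR NI UNCERTAINTY

Suppose the input of the actual plant $\tilde\Sigma$ is $u+w$, where $w$ is generated by

$$
H_c:\quad\dot x_c=f_c(x_c,y),\qquad w=h_c(x_c).
$$

Here $f_c$ is locally Lipschitz, $h_c$ is $C^1$, and both vanish at the origin. The system $H_c$ is NI with storage function $V_c$, so $\dot V_c\le y^T\dot w$. As in [6], the signal $w$ is available to the controller.

**Theorem 6.** Let the hypotheses of Theorem 3 hold. Suppose that:

(i) the function $\Phi(y)+V_c(x_c)-h_c(x_c)^Ty$ is positive definite and radially unbounded in $(y,x_c)$;

(ii) the only trajectory of $H_c$ with a constant input $\bar y$ and the constant output $\Phi_y(\bar y)^T$ has $\bar y=0$ and $x_c=0$.

Apply (15) with $v=w$, and subtract $w$ from the resulting value of $u$. Then the interconnection of $\tilde\Sigma$, $H_c$ and the controller is globally asymptotically stable.

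*Proof.* The total plant input is that of (15) with $v=w$. With $V$ as in (19), condition (i) makes $V+V_c-w^Ty$ positive definite and radially unbounded. By (20), its derivative is at most

$$
-\tfrac14\|\dot y\|^2-\tfrac12\|e\|^2-\tfrac78\rho^2\|\dot z\|^2.
$$

If this expression vanishes identically, then $y$ is constant and (21) holds with $v=w$. By (ii), $y=0$ and $x_c=0$, and hence $V=0$. The result follows from LaSalle's invariance principle. ∎

## VI. EXAMPLES

Throughout this section, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Example 1 (A small error destroys robust stability).** Take the nominal plant $\dot y=u+w$ with $y\in\mathbb R^2$, and the uncertainty

$$
\ddot w+2\varsigma\omega_c\dot w+\omega_c^2w=k_c\omega_c^2y,\qquad 0<k_c<1,\quad\omega_c,\varsigma>0. \tag{24}
$$

It is NI with $V_c=(\|w\|^2+\|\dot w\|^2/\omega_c^2)/(2k_c)$. For $\Phi=\frac12\|y\|^2$, the law of [6] is $u=-y$. It stabilizes the nominal plant against every uncertainty (24).

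Now let the actual plant be $\dot y=\epsilon Jy+u+w$ with $\epsilon>0$. Identifying $\mathbb R^2$ with $\mathbb C$, the characteristic equation under $u=-y$ is

$$
(s+1-j\epsilon)(s^2+2\varsigma\omega_cs+\omega_c^2)=k_c\omega_c^2.
$$

Take $\omega_c=\epsilon/2$ and $\varsigma=k_c^2$. As $k_c\to0$, the root near $j\omega_c$ has real part

$$
\frac{k_c\omega_c^2}{2(1+\omega_c^2)}+O(k_c^2).
$$

Thus, for every $\epsilon>0$, some damped NI uncertainty of arbitrarily small DC gain destabilizes the loop.

In contrast, Theorem 6 gives the controller

$$
\dot\eta=w-y,\qquad u=-y+8L(\eta-y).
$$

It globally stabilizes every smooth plant $\dot y=d(y)+u+w$ with $d(0)=0$ and $\|d_y\|\le L$, against every uncertainty (24).

**Example 2 (ISS is not enough).** Let $p=1$, $z\in\mathbb R^2$ and $\hat z=z-[y\ \ 0]^T$. Consider

$$
\dot z=(y^2-1-\|\hat z\|^2)\hat z+J\hat z,\qquad\dot y=u.
$$

For $\|z\|\ge4|y|$ we have $z^T\dot z\le-\frac12\|z\|^2$, so Assumption 1 holds. The only constant-output equilibrium is $\hat z=0$, with the nonsingular Jacobian $(y^2-1)I+J$. Thus Assumption 2 holds.

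The function

$$
V=\tfrac12y^2+\big(\max\{0,\|\hat z\|^2-y^2\}\big)^3
$$

is positive definite and radially unbounded, and $V_zf\le0$. Hence $u=v-V_y$ makes the nominal plant OSNI.

However, the constant-output dynamics have a periodic orbit when $|\bar y|>1$. By Theorem 5, no regular controller of any order makes this plant robustly NI, even against drift errors.

**Example 3 (The example of [6]).** The plant considered there has $p_1=p_2=1$ and $\dot z=-z-z^3+\xi_1^2$. It satisfies Assumptions 1 and 2 and is set-point minimum phase. By Theorem 5, it can be made robustly NI against drift errors with two controller states, and not with fewer. No regular controller makes it robustly NI against all model errors.

## VII. CONCLUSION

For normal forms of relative degree at most two that satisfy Assumptions 1 and 2, we have characterized when a regular controller can enforce the NI property, with a radially unbounded storage function, despite small model errors. The internal dynamics must be globally asymptotically and locally exponentially stable at every set point. A multivariable plant also needs one integrator per input, and it tolerates general errors in the input matrix only if all its relative degrees are one.

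The characterization does not cover degenerate constant-output equilibria, controllers with a singular gain on the new input, or errors that change the normal form.
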